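# A characterization of evidence theory by conditional independence and composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We answer two questions about multidimensional models on finite frames. Call a concept of conditional independence *admissible* if it satisfies the semigraphoid axioms and any two projective marginals have a conditionally independent joint extension. The first question is which admissible concepts exist in evidence theory. Exactly four of them count both product distributions and vacuous assignments as independent. The concept of Jiroušek and Vejnarová is the only admissible one that agrees with stochastic independence on Bayesian assignments.

The second question is which other theories of imprecise probability have such a concept. Consider a class of closed convex sets of probabilities that is closed under images and contains all precise and all vacuous sets. Suppose it carries an admissible concept under which jointly vacuous variables are independent, and two precise variables are independent exactly when their joint model is the product distribution. We prove that the class consists exactly of the belief functions. The same conclusion holds if the class has a commutative, stepwise operator of composition that multiplies precise distributions of disjoint groups of variables.

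*Keywords:* Evidence theory; Conditional independence; Credal sets; Operator of composition

## 1. Introduction—motivation

A theory of uncertainty can assemble large models from small ones if its conditional independence does two things. It must obey the semigraphoid axioms, on which reasoning about the structure of a model rests. It must also be *consistent with marginalization*: two marginals that agree on their common variables must have a joint extension in which the remaining variables are conditionally independent.

In evidence theory, the concepts derived from Dempster's rule [2,15] meet the first requirement, but an example of Studený shows that they violate the second (see [9, Section 4]). Jiroušek and Vejnarová [9] introduced a concept that meets both, based on the operator of composition from [10]. Their results leave open whether it is one solution among many.

For general convex sets of probabilities there are several competing concepts, surveyed in [3]. Epistemic independence violates contraction [4], and strong independence has inequivalent conditional versions [14]. Operators of composition have been proposed in this setting too [16,17]. These works examine particular definitions within a given theory. Here both the definition and the theory are unknowns.

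Our main result, Theorem 3, concerns classes of closed convex sets of probabilities on finite frames that are closed under images and contain the precise and vacuous models. It states that *evidence theory is the only such class in which both requirements can be met, provided independence has its usual meaning for precise variables and holds under total ignorance. The concept is then necessarily that of* [9]. The assumptions mention neither random sets nor monotonicity of any order.

After fixing notation (Section 2) and deriving general rules (Section 3), we classify concepts within evidence theory (Section 4). The main theorem is proved in Section 5, and its counterpart for operators in Section 6.

## 2. Basic notions

### 2.1. Credal sets and calculi

All frames are finite and nonempty. We write $\Delta(A)$ for the set of probability distributions concentrated on $A$. A *credal set* on $\Omega$ is a nonempty closed convex set $\mathcal M\subseteq\Delta(\Omega)$. Its lower probability is $\underline P(F)=\min_{p\in\mathcal M}p(F)$. A statement holds *almost surely* (a.s.) if it has probability one under every $p\in\mathcal M$.

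A *variable* is a map $X:\Omega\to\mathbf X$, and juxtaposition $XY$ denotes the pair $(X,Y)$. The *marginal* $\mathcal M^{\downarrow X}$ is the image of $\mathcal M$ under $X$, and $\mathcal M$ is an *extension* of it. Credal sets on $\mathbf X\times\mathbf Z$ and $\mathbf Y\times\mathbf Z$ are *projective* if their marginals on $\mathbf Z$ coincide.

The variable $X$ is *precise* if $\mathcal M^{\downarrow X}$ is a singleton, and *vacuous* if $\mathcal M^{\downarrow X}=\Delta(\mathbf X)$. An event $E$ is precise if its indicator is, and then $P(E)$ denotes its probability. A *bit* is a variable with values in $\{0,1\}$. It is *fair* if it is precise and uniform. Addition modulo 2 is denoted by $\oplus$.

**Definition 1.** A *calculus* is a class $\mathscr C$ of credal sets that contains all singletons and all sets $\Delta(\mathbf X)$, and contains $\mathcal M^{\downarrow X}$ for every $\mathcal M\in\mathscr C$ and every variable $X$.

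### 2.2. Evidence theory

A *basic assignment* $m$ on $\mathbf X$ is a probability distribution on the nonempty subsets of $\mathbf X$. Sets of positive mass are *focal*, and $m$ is *Bayesian* if they are singletons. Following Dempster [6], we identify $m$ with

$$\mathcal M(m)=\Big\{\sum_A m(A)\,p_A:\ p_A\in\Delta(A)\Big\}.$$

The lower probability of this set is the belief function of $m$, so the set determines $m$. Its image under a map $f$ corresponds to moving each mass from $A$ to $f(A)$. These sets therefore form a calculus, denoted by $\mathscr B$.

A *selection* is a map $s$ with $s(A)\in A$ for all nonempty $A\subseteq\mathbf X$.

**Lemma 1.** *On any credal set $\mathcal M$, let $R$ be a precise set-valued variable with distribution $m$, and let $X\in R$ a.s. Suppose that for each selection $s$ some $p\in\mathcal M$ has $p(X=s(R))=1$. Then $\mathcal M^{\downarrow X}=\mathcal M(m)$. This applies to $X=G(R)$ whenever $G$ is vacuous on the set of selections.*

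**Proof.** Conditioning on $R$ gives $\mathcal M^{\downarrow X}\subseteq\mathcal M(m)$. Conversely, $\mathcal M^{\downarrow X}$ contains the distribution of each $s(R)$, and $\mathcal M(m)$ is the convex hull of these distributions. □

Every basic assignment is a marginal of one whose focal elements partition the frame: replace each focal $A$ by $\{A\}\times A$. When working in $\mathscr B$, we take $\Omega$ to be partitioned in this way and call its focal elements *blocks*. A variable is then precise exactly when it is constant on blocks.

Two operations leave the marginals of existing variables unchanged. We may split a block into two copies that share its mass. We may also *adjoin* a new variable with a given assignment, by taking Cartesian products of focal elements and multiplying their masses.

The *range* $\langle X\rangle$ is the precise variable whose value on a block $B$ is the set $X(B)$. Its distribution is the marginal assignment $m^{\downarrow X}$.

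For $A\subseteq\mathbf X\times\mathbf Z$ and $A'\subseteq\mathbf Y\times\mathbf Z$, put

$$A\bowtie A'=\{(x,y,z):(x,z)\in A,\ (y,z)\in A'\}.$$

For projective assignments, the composition of [9,10] is

$$(m_1\triangleright m_2)(A\bowtie A')=\frac{m_1(A)\,m_2(A')}{m_2^{\downarrow Z}(A^{\downarrow Z})},\tag{1}$$

where $A,A'$ run through the focal elements with equal projections to $\mathbf Z$.

### 2.3. Concepts of conditional independence

A *concept* on $\mathscr C$ is a class $\mathscr I$ of members of $\mathscr C$ on threefold products, invariant under renaming the elements of each factor. We write $X\perp Y\mid Z$ if $\mathcal M^{\downarrow XYZ}\in\mathscr I$, and omit $Z$ when its frame has one element.

**Definition 2.** A concept is *admissible* if, for all variables on all members of $\mathscr C$,

- (A1) $X\perp Y\mid Z\Rightarrow Y\perp X\mid Z$,
- (A2) $X\perp YW\mid Z\Rightarrow X\perp W\mid Z$,
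- (A3) $X\perp YW\mid Z\Rightarrow X\perp Y\mid WZ$,
- (A4) $X\perp Y\mid WZ$ and $X\perp W\mid Z$ imply $X\perp YW\mid Z$,

and, in addition,

- (CM) any two projective members of $\mathscr C$, on $\mathbf X\times\mathbf Z$ and $\mathbf Y\times\mathbf Z$, have a common extension in $\mathscr C$ with $X\perp Y\mid Z$.

Stating (A1)–(A4) for arbitrary variables is no stronger than stating them for disjoint groups of coordinates, since $X,Y,W,Z$ are distinct coordinates of $\mathcal M^{\downarrow XYWZ}$. The extension in (CM) need not be unique.

We also consider three conditions on unconditional independence.

- (P1) If $\mathcal M^{\downarrow XY}$ consists of a single product distribution, then $X\perp Y$.
- (P2) If $X$ and $Y$ are precise and $X\perp Y$, then $\mathcal M^{\downarrow XY}$ consists of a single product distribution.
- (V) If $XY$ is vacuous, then $X\perp Y$.

## 3. Basic properties of admissible concepts

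### 3.1. Background

Dawid and Studený [5] derived conditional independence from axioms for a conditional product, of which (CM) retains only existence. In model theory, similar axioms characterize forking in stable theories [8]. The derivation of property (vi) below from existence and (A4) is standard there [1].

### 3.2. Formal properties

We use (A1) without mention. Functional dependence is understood almost surely.

**Lemma 2.** *Every admissible concept has the following properties.*

(i) *If $Y$ is a function of $Z$, then $X\perp Y\mid Z$.*

(ii) *If $X\perp Y\mid Z$ and $Y'$ is a function of $YZ$, then $X\perp Y'\mid Z$ and $X\perp Y\mid Y'Z$.*

(iii) *If $W\perp XY\mid Z$, then $X\perp Y\mid Z$ is equivalent to $X\perp Y\mid WZ$. If also $Z$ is a function of $W$, both are equivalent to $X\perp Y\mid W$.*

(iv) *If $X_1Y_1\perp X_2Y_2\mid Z$ and $X_i\perp Y_i\mid Z$ for $i=1,2$, then $X_1X_2\perp Y_1Y_2\mid Z$.*

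(v) *If $X\perp X\mid Z$, then $X\perp Y\mid WZ$ for all $Y,W$. For fixed $Z$, the variables with $X\perp X\mid Z$ are closed under forming pairs and functions.*

(vi) *Let $X\perp Y\mid Z$ under $\mathcal M$, and let $\mathcal N\in\mathscr C$ on $\mathbf Y\times\mathbf W\times\mathbf Z$ have marginal $\mathcal M^{\downarrow YZ}$. Then $\mathcal M^{\downarrow XYZ}$ and $\mathcal N$ have a common extension in $\mathscr C$ with $X\perp YW\mid Z$.*

**Proof.** ad (i). In every common extension of $\mathcal M^{\downarrow XZ}$ and $\mathcal M^{\downarrow YZ}$, the variable $Y$ is the same function of $Z$. The only such extension is therefore $\mathcal M^{\downarrow XYZ}$, and (CM) applies.

ad (ii). By (i), $X\perp Y'\mid YZ$. Hence $X\perp YY'\mid Z$, and (A2) and (A3) apply.

ad (iii). We have $X\perp W\mid Z$ and $X\perp W\mid YZ$. So each of the first two statements is equivalent to $X\perp YW\mid Z$. For the last assertion, (i) allows us to exchange the roles of $W$ and $Z$.

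ad (iv). From $X_1\perp X_2Y_2\mid Y_1Z$ and $X_1\perp Y_1\mid Z$ we get $X_1\perp X_2Y_1Y_2\mid Z$, hence $X_1\perp Y_1Y_2\mid X_2Z$. Exchanging the indices and using (A2) gives $X_2\perp Y_1Y_2\mid Z$. Apply (A4).

ad (v). By (i), $X\perp YW\mid XZ$. Hence $X\perp XYW\mid Z$, which gives the first assertion. For two such variables, it yields $X_1\perp X_1X_2\mid Z$ and $X_2\perp X_1X_2\mid X_1Z$, so (A4) covers pairs. Functions are covered by (ii).

ad (vi). By (CM) there is a common extension with $X\perp W\mid YZ$. Apply (A4). □

By (i)–(iii), adding or deleting unused values of a variable does not affect independence.

## 4. Conditional independence in evidence theory

In this section $\perp$ refers to an admissible concept $\mathscr I$ on $\mathscr B$ satisfying (P1). For a triple $(X,Y\mid Z)$ we write

$$\alpha=\langle XZ\rangle,\qquad\beta=\langle YZ\rangle,\qquad\gamma=\langle Z\rangle.$$

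Adapting the terminology of [2], we call the triple *layered* if $\langle XYZ\rangle=\alpha\bowtie\beta$ on every block.

### 4.1. Four concepts

Two precise variables are *variation independent* given a third if, for each value of the third, their conditional joint support is a Cartesian product.

**Definition 3.** A triple belongs to

- $\mathscr I_1$ if it is layered and $\alpha,\beta$ are stochastically independent given $\gamma$;
- $\mathscr I_2$ if it is layered and $\alpha,\beta$ are variation independent given $\gamma$;
- $\mathscr I_3$ if it is layered;
- $\mathscr I_4$ always.

The concept $\mathscr I_1$ restates [9, Definition 3]. It holds exactly when $m^{\downarrow XYZ}=m^{\downarrow XZ}\triangleright m^{\downarrow YZ}$.

**Lemma 3.** *The concepts $\mathscr I_1\subsetneq\mathscr I_2\subsetneq\mathscr I_3\subsetneq\mathscr I_4$ are admissible and satisfy (P1) and (V). Only $\mathscr I_1$ satisfies (P2).*

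**Proof.** Formula (1) gives (CM), and (A1), (P1), (V) are immediate. Bayesian assignments distinguish the first three concepts and settle (P2). A single nonrectangular focal element distinguishes the last two.

By [9, Lemma 4], the triple $(X,YW\mid Z)$ is layered if and only if both $(X,W\mid Z)$ and $(X,Y\mid WZ)$ are. This is (A2)–(A4) for $\mathscr I_3$.

Suppose these triples are layered, and put $\delta=\langle WZ\rangle$ and $\eta=\langle YWZ\rangle$. Then $\langle XWZ\rangle$ and $\alpha\delta$ determine each other, $\gamma$ is a function of $\delta$, and $\delta$ is a function of $\eta$. For both stochastic and variation independence, $\alpha$ is independent of $\eta$ given $\gamma$ exactly when $\alpha$ is independent of $\delta$ given $\gamma$ and $\alpha\delta$ is independent of $\eta$ given $\delta$. This gives (A2)–(A4) for $\mathscr I_1$ and $\mathscr I_2$. □

### 4.2. Bayesian basic assignments

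Call a nonzero nonnegative matrix *good* if $X\perp Y$ when $XY$ has the distribution proportional to it.

**Lemma 4.** *Let $X,Y,Z$ be precise, with joint distribution $p$.*

(a) *If $X,Y$ are stochastically independent given $Z$, then $X\perp Y\mid Z$.*

(b) *$X\perp Y\mid Z$ if and only if $p(\cdot,\cdot,z)$ is good whenever $p(z)>0$.*

**Proof.** ad (a). Take $U=(U_z)_z$ stochastically independent of $YZ$, with $U_z$ distributed as $X$ given $Z=z$. Then $(U_Z,Y,Z)$ has distribution $p$. By (P1), $U\perp YZ$. Now apply (A3) and Lemma 2(ii).

ad (b). For a distribution $q$ on $\mathbf X\times\mathbf Y$ and $0<t\le1$, consider a bit $J$ with $P(J=1)=t$. Let $X'Y'$ have distribution $q$ given $J=1$ and equal $(*,*)$ given $J=0$, where $*$ is a new symbol. Denote the statement $X'\perp Y'\mid J$ by $\sigma(q,t)$.

Let $J_z$ be the indicator of $Z=z$. Let $X_zY_z$ equal $XY$ if $J_z=1$, and $(*,*)$ otherwise. Given $Z$, all but one of these pairs are constant. By (a) and Lemma 2(ii),(iv), $X\perp Y\mid Z$ is therefore equivalent to $X_z\perp Y_z\mid Z$ for all $z$. Part (a) also gives $Z\perp X_zY_z\mid J_z$. Thus Lemma 2(iii) yields

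$$X\perp Y\mid Z\iff\sigma\big(p(\cdot,\cdot\mid z),p(z)\big)\text{ for all }z\text{ with }p(z)>0.\tag{2}$$

In particular, $\sigma(q,1)$ says that $q$ is good. It remains to show that $\sigma(q,t)$ does not depend on $t$.

By (a) and Lemma 2(iii), a variable stochastically independent of all the others can be added to the condition or removed from it. Adding a bit of probability $s/t$ and using (2), we see that $\sigma(q,t)$ implies $\sigma(q,s)$ for $0<s\le t$. Applying (2) to a uniform $Z$ with $n$ values, stochastically independent of $XY$, we see that $\sigma(q,1/n)$ implies $\sigma(q,1)$. These two implications complete the proof. □

The next proof amplifies dependence by repetition and selection, an idea used in secret key agreement [13].

**Lemma 5.** *On precise variables, $\mathscr I$ is stochastic conditional independence, or conditional variation independence, or always true.*

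**Proof.** Matrices of rank one are good by (P1). Kronecker products of good matrices are good by (P1) and Lemma 2(iv).

Let $Q$ be good and let $L$ be nonnegative with $LQ\ne0$. Scale $L$ so that its column sums are at most one, and let $XY$ have the distribution proportional to $Q$. Given $(X,Y)=(x,y)$, let $X'$ equal $i$ with probability $L_{ix}$, and $*$ with the remaining probability. Lemma 4(a) gives $X'\perp Y\mid X$, so $X'\perp Y$. By Lemma 2(ii) we may condition on the indicator of $X'\neq*$. Lemma 4(b) then shows that $LQ$ is good. The same holds for multiplication on the right.

Consequently, goodness is preserved by permuting rows or columns and by passing to nonzero submatrices. Nonzero entrywise products of good matrices are good too, being submatrices of Kronecker products.

If all good matrices have rank one, Lemma 4(b) gives the first alternative. Otherwise there is a good matrix $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ with $ad>bc$. Multiplying it entrywise by $\left(\begin{smallmatrix}d&c\\b&a\end{smallmatrix}\right)$ and taking entrywise powers shows that

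$$\begin{pmatrix}1&\theta^k\\\theta^k&1\end{pmatrix},\qquad\theta=\frac{bc}{ad}<1,$$

is good for every $k\ge1$. Principal submatrices of a fixed Kronecker power then give, for each $n$, good $n\times n$ matrices $N_k$ converging to the identity.

If $Q$ is strictly positive with $n$ columns, then $QN_k^{-1}$ is positive for large $k$. Hence $Q=(QN_k^{-1})N_k$ is good. Thus all matrices with rectangular support are good. If no others are, we have the second alternative.

If a good matrix has nonrectangular support, we can choose $ad>0=bc$ above. Then $N_k$ is the identity, and every nonzero nonnegative matrix is good. □

### 4.3. Reduction to ranges

**Lemma 6.** *Suppose $\alpha$ is a function of $\gamma$, and $X$ or $Y$ is precise. Then $X\perp Y\mid Z$. In particular, $\langle Z\rangle\perp Y\mid Z$ for all $Y,Z$.*

**Proof.** Let $C$ be focal in a common extension of $m^{\downarrow XZ}$ and $m^{\downarrow YZ}$. Since $C^{\downarrow X}$ or $C^{\downarrow Y}$ is a singleton, $C=C^{\downarrow XZ}\bowtie C^{\downarrow YZ}$. Moreover, $C^{\downarrow XZ}$ is a prescribed function of $C^{\downarrow Z}$. Hence $C$ is a prescribed function of $C^{\downarrow YZ}$. The common extension is therefore unique, and (CM) applies. □

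**Lemma 7.** *$X\perp Y\mid Z$ holds if and only if $\alpha\perp\beta\mid\gamma$ and $X\perp Y\mid Z\alpha\beta$.*

**Proof.** Lemma 6 gives $\alpha\perp Y\mid XZ$ and $\beta\perp X\alpha\mid YZ$. So $X\perp Y\mid Z$ is equivalent to $X\alpha\perp Y\beta\mid Z$. By (A2)–(A4), this is the conjunction of

$$\alpha\perp\beta\mid Z,\qquad X\perp\beta\mid Z\alpha,\qquad Y\perp\alpha\mid Z\beta,\qquad X\perp Y\mid Z\alpha\beta.$$

The middle two statements always hold, by Lemma 6. That lemma also gives $\gamma\perp\alpha\beta\mid Z$ and $Z\perp\alpha\beta\mid\gamma$. By Lemma 2(iii), the first statement is equivalent to $\alpha\perp\beta\mid Z\gamma$, and hence to $\alpha\perp\beta\mid\gamma$. □

**Lemma 8.** (a) *An adjoined precise variable is independent of every previously existing variable.*

(b) *Under (V), so is an adjoined vacuous variable.*

(c) *Under (V), a layered triple satisfies $X\perp Y\mid Z$ if and only if $\alpha\perp\beta\mid\gamma$.*

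**Proof.** ad (a). The two conditions of Lemma 7 hold by (P1) and Lemma 2(i).

ad (b). Let $V$ be adjoined to $T$. In another model, take $R$ precise with distribution $m^{\downarrow T}$, and adjoin a vacuous pair $VG$, where $G$ ranges over selections. Then $(V,G(R))$ has the same assignment as $(V,T)$. We have $V\perp G$ by (V), and $V\perp R\mid G$ by Lemma 6. Hence $V\perp GR$, and so $V\perp G(R)$.

ad (c). Consider the maps that choose, for every $A\subseteq\mathbf X\times\mathbf Z$ and $z\in A^{\downarrow Z}$, an $x$ with $(x,z)\in A$. Adjoin a vacuous $V$ ranging over these maps, and put $\tilde X=V(\alpha,Z)$. For any triple, layered or not,

$$\langle\tilde XYZ\rangle=\alpha\bowtie\beta.\tag{3}$$

By (b), $V\perp YZ\alpha\beta$, so $\tilde X\perp Y\mid Z\alpha\beta$. For a layered triple, (3) shows that $\tilde XYZ\alpha\beta$ and $XYZ\alpha\beta$ have the same assignment. The second condition of Lemma 7 therefore holds. □

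### 4.4. Classification and uniqueness

**Lemma 9.** *Assume (V). If $X\perp Y\mid Z$ for some triple that is not layered, then $\mathscr I=\mathscr I_4$.*

**Proof.** Let $B$ be a block on which $\langle XYZ\rangle\ne\alpha\bowtie\beta$. We proceed in three steps.

A. *All layered triples are independent.* Adjoin $V$ as in (3), and then a fair bit $U$. Lemmas 6 and 8(a),(b), with (A4), give $X\alpha VU\perp Y\mid Z$. Let $X'=X$ if $U=0$, and $X'=\tilde X$ if $U=1$. Lemma 2(ii) gives $U\perp Y\mid X'Z$. By Lemma 7,

$$\langle UX'Z\rangle\perp\langle X'YZ\rangle\mid\langle X'Z\rangle.\tag{4}$$

The block $B$ has produced two blocks $B_0,B_1$, according to the value of $U$, and $\langle X'Z\rangle$ is the same on both. The value of $\langle UX'Z\rangle$ on $B_1$ never occurs together with the value of $\langle X'YZ\rangle$ on $B_0$. Indeed, the former implies $U=1$, in which case $\langle X'YZ\rangle$ is the join of its projections by (3).

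Thus (4) is not a variation independence, and the third alternative of Lemma 5 holds. Lemma 8(c) gives $\mathscr I_3\subseteq\mathscr I$.

B. *An imprecise bit is conditionally independent of itself.* Return to the original model. After splitting $B$, we may suppose its mass is $1/n$ for an integer $n$. Let $W$ name the block. The triple $(W,XY\mid Z)$ is layered, so Lemma 2(iii) allows us to replace $Z$ by $WZ$.

Now $Z$ determines the block. There are a value $z$ taken in $B$ and values $x\ne x'$, $y\ne y'$ such that, on $\{Z=z\}$, the pair $XY$ takes the values $(x,y')$ and $(x',y)$ but not $(x,y)$.

Pass to the set of pairs $(\omega_1,\omega_2)$ with $Z(\omega_1)=Z(\omega_2)$, with the inherited blocks and masses. Put $X_i=X(\omega_i)$ and $Y_i=Y(\omega_i)$. Each $X_iY_iZ$ has the assignment of $XYZ$, and $(X_1Y_1,X_2Y_2\mid Z)$ is layered. By Lemma 2(iv), $X_1X_2\perp Y_1Y_2\mid Z$. Define

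$$F_1=\mathbf 1\big[Z=z,\ X_1X_2\in\{(x,x'),(x',x)\}\big],\qquad F_2=\mathbf 1\big[Y_1Y_2\in\{(y',y),(y,y')\}\big],$$

and put $J=F_1\cdot F_2$ and $Z'=(Z,F_1,F_2)$. Lemma 2(ii) gives $X_1X_2\perp Y_1Y_2\mid Z'$.

On $\{J=1\}$, the tuple $(X_1,X_2,Y_1,Y_2)$ takes exactly the values $(x,x',y',y)$ and $(x',x,y,y')$. Hence the bit

$$T=J\cdot\mathbf 1[X_1=x]=J\cdot\mathbf 1[Y_2=y]$$

satisfies $T\perp T\mid Z'$. The triple $(Z',T\mid J)$ is layered, because $Z'$ is constant where $J=1$ and $T$ is constant where $J=0$. Lemma 2(iii) gives $T\perp T\mid J$.

The assignment of $(T,J)$ puts mass $1/n$ on $\{(0,0),(0,1),(1,1)\}$ and the remaining mass on $\{(0,0)\}$. The value $(0,0)$ occurs in every block because $J=0$ when $\omega_1=\omega_2$.

C. *Every variable is independent of itself.* Let $W$ be precise and uniform on $\{1,\dots,n\}$, and adjoin a vacuous pair of bits $VV'$. Put $J_{ij}=\mathbf 1[W=i,V'=j]$ and $T_{ij}=V\cdot J_{ij}$. Each $(T_{ij},J_{ij})$ has the assignment found in step B. By Lemma 2(v),(iii), $T_{ij}\perp T_{ij}\mid WV'$.

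Since $V=\sum_{i,j}T_{ij}$, Lemma 2(v) gives $V\perp V\mid WV'$. Step A gives $V\perp WV'$, and so $V\perp V$. Step A also gives $R\perp R$ for every precise $R$.

By Lemma 1, every assignment is that of a function of a precise variable and finitely many vacuous bits. Lemma 2(v) now shows that every variable is independent of itself, and then that every independence statement holds. □

**Theorem 1.** *The admissible concepts on $\mathscr B$ satisfying (P1) and (V) are exactly $\mathscr I_1,\mathscr I_2,\mathscr I_3,\mathscr I_4$.*

**Proof.** These four qualify by Lemma 3. If $\mathscr I\subseteq\mathscr I_3$, Lemmas 8(c) and 5 identify it as one of the first three. Otherwise Lemma 9 applies. □

**Example 1.** Condition (V) cannot be omitted from Theorem 1. Declare $X\perp Y\mid Z$ if every set $C$ whose projections $C^{\downarrow XZ}$ and $C^{\downarrow YZ}$ are focal is itself focal. Properties (A1), (A3), (A4) and (P1) follow directly. For (A2), join the given subset of $\mathbf X\times\mathbf W\times\mathbf Z$ with a focal element of $m^{\downarrow YWZ}$ having the same projection to $WZ$. For (CM), spread the mass in (1) evenly over all sets with projections $A$ and $A'$. This admissible concept violates (V).

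In the presence of (P2), however, (V) is automatic within evidence theory.

**Theorem 2.** *The concept $\mathscr I_1$ of Jiroušek and Vejnarová is the only admissible concept on $\mathscr B$ satisfying (P1) and (P2).*

**Proof.** By Theorem 1 and Lemma 3, it suffices to derive (V). Given two frames, (CM) supplies vacuous variables $X,Y$ with $X\perp Y$. We show that $XY$ is vacuous. Fix $x,y$ and put $\varepsilon=P\big((x,y)\notin\langle XY\rangle\big)$.

For $n\ge1$, define surjections from $\mathbf X\times\{1,\dots,n\}$ onto $\mathbf X$ by

$$f_0(x',j)=x',\qquad f_i(x',j)=\begin{cases}x'&\text{if }j=i,\\x&\text{otherwise}\end{cases}\qquad(1\le i\le n).\tag{5}$$

By Lemma 2(vi), we may suppose that $X=f_0(V)$, where $V$ is vacuous and $V\perp Y$. Adjoin a precise $U$, uniform on $\{0,\dots,n\}$, and put $X'=f_U(V)$. Lemma 8(a) and (A4) give $UV\perp Y$, so $U\perp Y\mid X'$.

The range $\langle X'\rangle$ is constant. Hence Lemma 7 and (P2) show that $U$ and $\langle X'Y\rangle$ are stochastically independent. All the events

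$$(x,y)\notin\big\langle (f_i(V),Y)\big\rangle,\qquad 0\le i\le n,$$

therefore have probability $\varepsilon$. Those with $i\ge1$ are disjoint: every block has a point with $Y=y$, and at that point $f_i(V)\neq x$ for at most one $i\ge1$. Thus $\varepsilon\le1/n$ for every $n$, so $\varepsilon=0$. □

## 5. Characterization of evidence theory

Now let $\mathscr C$ be any calculus with an admissible concept satisfying (P1), (P2) and (V). All extensions below are taken in $\mathscr C$.

In general, precise events need not be closed under intersection (cf. [18]). We show that in $\mathscr C$ they are, and that lower probabilities become inner measures in a suitable extension. That inner measures are belief functions is classical [6,7].

A bit $D$ has *type* $[a,b]$ if this interval is the set of values of $p(D=1)$. The type determines the marginal of $D$. For $s\in\{0,1,*\}$ and $v\in\{0,1\}$, put $d(s,v)=s$ if $s\ne*$, and $d(*,v)=v$. Let $S$ be precise with

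$$P(S=1)=a,\qquad P(S=*)=b-a,\qquad P(S=0)=1-b.\tag{6}$$

If $V$ is a vacuous bit, then $d(S,V)$ has type $[a,b]$, whatever the joint credal set. The endpoints are attained by distributions with $p(V=0)=1$ and $p(V=1)=1$.

**Lemma 10.** *For every $\mathcal M\in\mathscr C$ and every event $F$, some extension has a precise event $E$ with $E\subseteq F$ a.s. and $P(E)=\underline P(F)$.*

**Proof.** Let $\mathbf 1_F$ have type $[a,b]$. By (CM), some member of $\mathscr C$ carries both an $S$ satisfying (6) and a vacuous bit $V$. Since $d(S,V)$ and $\mathbf 1_F$ have the same marginal, (CM) gives a common extension in which they are a.s. equal. Take $E=\{S=1\}$. □

The next lemma shows that an imprecise bit can be independent of a fair bit and yet be correlated with it under some distribution. Liell-Cock and Staton [12] met a related phenomenon in programming semantics. Their equational laws prevent one from distinguishing a single unknown choice from choices made separately after each outcome of a coin, unless the choices are named.

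**Lemma 11.** *Let $0\le a<b\le1$. Some $\mathcal M\in\mathscr C$ carries a fair bit $U$ and a bit $D$ of type $[a,b]$ such that $U\perp D$ and $p(U\ne D)<\frac12$ for some $p\in\mathcal M$.*

**Proof.** Start with the product distribution of a fair bit $U$ and an $S$ satisfying (6). By (P1), $U\perp S$. Use (CM) to add a vacuous $G$ on $\{0,1,*\}$, and put $T=d(G,U)$. Each value of $G$ has probability one under some distribution. Hence $T$ is vacuous, and $T=U$ has probability one under some distribution.

Let $H$ have three values. If $HT$ is vacuous, then $H\perp T$ by (V). So Lemma 2(vi) provides an extension $\mathcal M$ of the marginal of $TUS$ in which

$$HT\text{ is vacuous},\qquad H\perp TUS.$$

Fix $p\in\mathcal M$ with $p(T=U)=1$. For $t=0,1$, choose a value $h_t$ with

$$p(H=h_t,\,T=t,\,S=*)\le\tfrac13\,p(T=t,\,S=*),$$

and put $V=T\oplus\mathbf 1[H=h_T]$. The map taking $HT$ to $VT$ is onto $\{0,1\}^2$. So $VT$ is vacuous, and $V\perp T$ by (V).

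From $H\perp US\mid T$ we get $V\perp US\mid T$. By (A4), $V\perp UST$, and hence $U\perp V\mid S$. Together with $U\perp S$, this gives $U\perp VS$. Thus $D=d(S,V)$ has type $[a,b]$ and satisfies $U\perp D$. Finally,

$$p(U\ne D)=\frac{1-(b-a)}2+p(V\ne T,\,S=*)\le\frac12-\frac{b-a}{6}.\qquad\square$$

**Lemma 12.** *In every member of $\mathscr C$, the precise events form an algebra.*

**Proof.** Let $X_1,X_2$ be precise bits, and suppose $D=X_1\oplus X_2$ has type $[a,b]$ with $a<b$. By Lemmas 11 and 2(vi), the marginal of $X_1X_2$ has an extension with a fair bit $U$ such that $U\perp X_1X_2$ and $U\oplus D$ is not fair.

We claim that whenever $U'$ is fair and $U'\perp X_1X_2$, the bit $U'\oplus X_i$ has the same two properties. By (A2) and (P2), the pair $U'X_i$ has a single product distribution. So $(U'\oplus X_i,X_i)$ has that same distribution. Thus $U'\oplus X_i$ is fair, and (P1) gives $U'\oplus X_i\perp X_i$. By (A3) and Lemma 2(ii),

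$$U'\oplus X_i\perp X_{3-i}\mid X_i.$$

Now (A4) proves the claim.

Applying the claim twice shows that $U\oplus X_1\oplus X_2=U\oplus D$ is fair, a contradiction. Hence the symmetric difference of precise events $E,E'$ is precise. So is their intersection, because

$$2p(E\cap E')=p(E)+p(E')-p(E\mathbin\triangle E').$$

Closure under complements is immediate. □

**Theorem 3.** *A calculus $\mathscr C$ has an admissible concept satisfying (P1), (P2) and (V) if and only if $\mathscr C=\mathscr B$. The concept is then unique and equals $\mathscr I_1$.*

**Proof.** Existence and uniqueness on $\mathscr B$ follow from Lemma 3 and Theorem 2. Suppose that $\mathscr C$ has such a concept.

Given $m$, (CM) provides a member of $\mathscr C$ carrying a precise $R$ with distribution $m$ and a vacuous selection $G$. Lemma 1 gives $\mathcal M(m)\in\mathscr C$. Thus $\mathscr B\subseteq\mathscr C$.

Conversely, let $\mathcal M\in\mathscr C$ be a credal set on $\mathbf X$, with identity variable $X$. Apply Lemma 10 successively to all $A\subseteq\mathbf X$. We obtain one extension with precise events $E_A$ such that

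$$E_A\subseteq\{X\in A\}\ \text{a.s.},\qquad P(E_A)=\underline P(X\in A).$$

Let $R$ be the intersection of those $A$ for which $E_A$ occurs, the empty intersection being $\mathbf X$. Then $X\in R$ a.s., so $R$ is a.s. nonempty. By Lemma 12, $R$ is precise. Since $E_A$ implies $R\subseteq A$, which a.s. implies $X\in A$, we have

$$P(R\subseteq A)=\underline P(X\in A).\tag{7}$$

Fix a selection $s$. In a further extension, Lemma 10 gives a precise event $E$ that a.s. implies $X\ne s(R)$ and has probability $\underline P(X\ne s(R))$. Let $A$ be nonempty and put $x=s(A)$. The events $\{x\notin R\}$ and $E\cap\{R=A\}$ are disjoint, and they are precise by Lemma 12. Each a.s. implies $X\ne x$. By (7),

$$P(x\notin R)+P(E\cap\{R=A\})\le\underline P(X\ne x)=P(x\notin R).$$

Thus $P(E\cap\{R=A\})=0$ for every $A$, so $P(E)=0$. Lower probabilities are attained, and therefore some distribution gives $X=s(R)$ probability one.

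This holds for every selection $s$. By Lemma 1, $\mathcal M=\mathcal M(m)$, where $m$ is the distribution of $R$. □

In particular, no such concept exists for all credal sets, for all polytopes, or for the cores of 2-monotone capacities. Each of these classes is a calculus larger than $\mathscr B$.

**Example 2.** On the calculus of all credal sets, the remaining assumptions of Theorem 3 can be met if any one of (P2), (CM) and (A4) is dropped.

- Without (P2), take the concept that always holds.
- Without (CM), take $\mathscr I_1$, with no independence statements for marginals outside $\mathscr B$.
- Without (A4), take the following form of strong independence: $\mathcal M^{\downarrow XYZ}$ is the convex hull of those of its members that make $X,Y$ stochastically independent given $Z$. For (CM), use the convex hull of all such distributions with marginals in the two given sets. The other properties follow directly.

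## 6. Operator of composition

Compositional models require a particular extension to be singled out. We consider projective pairs, which are the pairs composed in the perfect sequences of [9].

**Definition 4.** An *operator of composition* on $\mathscr C$ assigns a member $\mathcal M_1\triangleright\mathcal M_2$ of $\mathscr C$ to each projective pair in $\mathscr C$. It is compatible with renaming the elements of the frames and has the following properties.

- (O1) $\mathcal M_1\triangleright\mathcal M_2$ is a common extension of $\mathcal M_1$ and $\mathcal M_2$.
- (O2) It is commutative: $\mathcal M_1\triangleright\mathcal M_2=\mathcal M_2\triangleright\mathcal M_1$.
- (O3) It is stepwise: for $\mathcal M_1$ on $\mathbf X\times\mathbf Z$ and $\mathcal M_2$ on $\mathbf Y\times\mathbf W\times\mathbf Z$,
$$\mathcal M_1\triangleright\mathcal M_2=(\mathcal M_1\triangleright\mathcal M_2^{\downarrow WZ})\triangleright\mathcal M_2.$$

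The operator (1) has these properties by [9, Lemmas 2 and 6].

**Theorem 4.** (a) *Formula (1) is the only operator of composition on $\mathscr B$.*

(b) *Suppose a calculus has an operator of composition that sends any two precise distributions without common variables to their product. Then the calculus is $\mathscr B$, and the operator is (1).*

**Proof.** Given an operator, define $X\perp Y\mid Z$ by

$$\mathcal M^{\downarrow XYZ}=\mathcal M^{\downarrow XZ}\triangleright\mathcal M^{\downarrow YZ}.$$

As in [5], this concept is admissible. Indeed, (O1) gives (CM), and (O2) gives (A1). By (O3), the statement $X\perp YW\mid Z$ means

$$\mathcal M^{\downarrow XYWZ}=(\mathcal M^{\downarrow XZ}\triangleright\mathcal M^{\downarrow WZ})\triangleright\mathcal M^{\downarrow YWZ}.$$

Marginalizing to $XWZ$ by (O1) gives (A2), and substitution gives (A3) and (A4).

ad (a). A basic assignment with Bayesian marginals is Bayesian. Let $\varphi(s,t)$ be the probability of $(1,1)$ in the composition of two precise bits with probabilities $s$ and $t$. By Lemma 2(ii), independent precise variables satisfy

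$$P(X\in A,\,Y\in A')=\varphi\big(P(X\in A),P(Y\in A')\big).$$

Taking $X$ with three values gives $\varphi(s+s',t)=\varphi(s,t)+\varphi(s',t)$ for $s+s'\le1$. Since $\varphi\ge0$ and $\varphi(1,t)=t$, it follows that $\varphi(s,t)=st$ (cf. [11]). Thus (P1) and (P2) hold. By Theorem 2 the concept is $\mathscr I_1$, whose only independent extension is (1).

ad (b). Conditions (P1) and (P2) hold by assumption. By Theorem 3 and part (a), it remains to prove (V). That is, we must show that $\mathcal N=\Delta(\mathbf X)\triangleright\Delta(\mathbf Y)$ is vacuous.

Fix $x,y,n$. Take vacuous variables $V\perp Y$, with $V$ ranging over $\mathbf X\times\{1,\dots,n\}$. For the maps (5), each pair $(f_i(V),Y)$ is independent and has vacuous marginals, so its credal set is $\mathcal N$.

Choose a distribution $p$ with $p(Y=y)=1$. The events $f_i(V)\ne x$, $1\le i\le n$, are disjoint, so one of them has probability at most $1/n$. Hence some member of $\mathcal N$ gives $(x,y)$ probability at least $1-1/n$. Since $\mathcal N$ is closed, it contains every point mass. Since it is convex, it is vacuous. □

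**Example 3.** The assumption about products is needed in (b). On all credal sets, the largest common extension

$$\{p:\ p^{\downarrow XZ}\in\mathcal M_1,\ p^{\downarrow YZ}\in\mathcal M_2\}$$

satisfies (O1)–(O3). It sends two precise distributions to the set of all their couplings.

## 7. Conclusions

Jiroušek and Vejnarová preferred their concept because it combines the semigraphoid axioms with consistency with marginalization. Together with agreement with stochastic independence, these properties determine it uniquely within evidence theory. If jointly vacuous variables are also independent, they determine evidence theory itself among the calculi of Definition 1. Likewise, an operator for general credal sets must give up one of the requirements of Definition 4 or fail to extend the probabilistic operator.

The results concern finite frames and closed convex sets, and Theorem 4 concerns projective pairs only. Possibility theory does not contain all precise distributions and is not covered. Condition (V) is unnecessary in Theorems 2 and 4 and necessary in Theorem 1. We do not know whether it can be omitted from Theorem 3.
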